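# MONOTONICITY, THE LIPSCHITZ CONDITION, AND CONVEXITY BY MINIMIZING ALONG A SEGMENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a lower semicontinuous, extended-valued function on an open convex subset of a real Hilbert space. Clarke, Stern and Wolenski showed that $f$ is nonincreasing with respect to a cone exactly when its proximal subgradients lie in the polar cone. We give a short, self-contained proof. The function is replaced by a tilted minimum of its values along a segment, and the replacement is seen to equal $f$ wherever it has a proximal subgradient. The density of such points, also proved here, finishes the argument. The Lipschitz criterion follows, and the same device proves the subgradient criterion for convexity.

**1. Introduction.** A differentiable function decreases along a segment if its derivative in that direction is negative. For a function which is only lower semicontinuous, the analogous statement about subgradients is harder, because the segment may contain no point at which a subgradient exists. Clarke, Stern and Wolenski [6, Theorem 3.2] nevertheless characterized monotonicity with respect to a cone in terms of proximal subgradients. The aim of this note is to prove their theorem, in full generality, by a simpler method. No outside result of nonsmooth analysis is used in the proofs.

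In what follows, $H$ is a real Hilbert space. Let $U\subset H$ be open, let $f\colon U\to(-\infty,\infty]$ be lower semicontinuous, and write $\operatorname{dom}(f)=\{x\in U: f(x)<\infty\}$. A vector $\xi$ is a *proximal subgradient* of $f$ at $x\in\operatorname{dom}(f)$ if, for some $\sigma>0$,

$$f(x+h)-f(x)\ \ge\ \langle \xi,h\rangle-\sigma\|h\|^2\quad\text{for all small } h. \tag{1.1}$$

These vectors form the set $\partial^\pi f(x)$, which is taken to be empty when $f(x)=\infty$.

Here is the idea. Suppose that $U$ is convex and that $\langle\xi,v\rangle\le0$ for every proximal subgradient $\xi$ of $f$. For $\varepsilon>0$ put

$$F(x)=\min_{0\le t\le1}\{f(x-tv)+\varepsilon t\}.$$

Every proximal subgradient of $F$ is one of $f$. On the other hand, if the minimum occurs at some $t>0$, then $F$ falls at rate at least $\varepsilon$ in the direction $-v$, so that its subgradients at $x$ satisfy $\langle\xi,v\rangle\ge\varepsilon$. Hence $F=f$ wherever $F$ has a proximal subgradient. By density and lower semicontinuity, $f\le F$, and the choice $t=1$ gives $f(x)\le f(x-v)+\varepsilon$.

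The earlier proofs known to us are of three kinds.

(a) The original proof [6] adds to $f$ a two-parameter barrier supported in a tube around the segment. It applies the smooth variational principle of Borwein and Preiss [2] and a sum rule, and then sends the parameters to zero in a suitable order.

(b) The theorem follows from Zagrodny's approximate mean value theorem [15] (see [6, Remark 4.3]), or from the mean value inequality of Clarke and Ledyaev [4]. These are the textbook routes; see [3] and [5]. The work then lies in the mean value theorem, whose proof combines a penalty for leaving the segment, a variational principle, and estimates on the perturbed minimizers.

(c) One can first prove a mean value inequality for directional derivatives and then pass to subgradients, as in Lassonde [12] and in the simplified treatment of Hamamdjiev, Ivanov and Zlateva [8]. In the latter, the second step uses a sequence of penalties and a fuzzy sum rule.

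In each case the subgradient is produced by a perturbation, and its component along $v$ must be estimated. In the present proof the construction of a subgradient is independent of $v$: any subgradient of $F$ will do, whatever its size or direction. Consequently there is no tube, no penalty for leaving the segment, no sum rule, and no error term to compare with $v$.

The ingredients have precedents. Lemma 2.1 is the density theorem of Borwein and Preiss [2], and its proof is their iteration, in essentially the form given by Li and Shi [13]. That an attained infimal convolution passes its subgradients to the original function is standard; see [5] and [7]. A linear tilt in the segment parameter appears in [1] and [4]. The closest work in spirit is that of Jules and Lassonde [10], who use infimal convolution to show that dense subdifferentiability is equivalent to a fuzzy sum rule and to several separation properties. Thus it was known that density is sufficient in principle. What we offer is the direct argument that $F=f$ wherever $\partial^\pi F$ is nonempty, which bypasses these intermediate results and which we have not seen elsewhere.

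Two lemmas are proved in §2. The monotonicity theorem and its consequences occupy §3. In §4, which is not needed for the main theorem, translations are replaced by dilations in order to obtain the convexity criterion.

**2. Preliminaries.** For $x\in\operatorname{dom}(f)$, the *lower Dini derivate* is

$$\underline Df(x;v)=\liminf_{s\downarrow0}\frac{f(x+sv)-f(x)}{s}.$$

Taking $h=sv$ in (1.1) shows that

$$\xi\in\partial^\pi f(x)\ \Longrightarrow\ \langle\xi,v\rangle\le\underline Df(x;v)\quad\forall v\in H. \tag{2.1}$$

The completeness of $H$ enters only through the following lemma.

LEMMA 2.1. *Let $V\subset H$ be open, let $F\colon V\to(-\infty,\infty]$ be lower semicontinuous, and let $F(b)<\infty$. Then every neighborhood of $b$ contains a point $x$ with $F(x)\le F(b)$ and $\partial^\pi F(x)\ne\emptyset$.*

PROOF. Take any $r>0$ so small that the closed ball $B$ of center $b$ and radius $3r$ lies in $V$, and $F\ge F(b)-1$ on $B$. Starting from $F_0=F$ and $x_0=b$, define

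$$F_{n+1}(y)=F_n(y)+2^{-n}r^{-2}\|y-x_n\|^2,$$

and choose the points $x_n\in B$ successively so that

$$F_n(x_n)\le\inf_BF_n+8^{-n},\qquad F_{n+1}(x_{n+1})\le F_n(x_n). \tag{2.2}$$

The first condition holds for $n=0$ by the choice of $B$. Each later choice is possible because $F_{n+1}(x_n)=F_n(x_n)$: take a sufficiently accurate approximate minimizer of $F_{n+1}$ on $B$, or $x_n$ itself if that is better. Now

$$2^{-n}r^{-2}\|x_{n+1}-x_n\|^2=F_{n+1}(x_{n+1})-F_n(x_{n+1})\le F_n(x_n)-\inf_BF_n\le8^{-n}.$$

So $\|x_{n+1}-x_n\|\le2^{-n}r$, and $x_n$ converges to a point $x$ with $\|x-b\|\le2r$.

The functions $F_n$ increase to $F+q$, where $q(y)=r^{-2}\sum_{n\ge0}2^{-n}\|y-x_n\|^2$. For $k\le n$ and $y\in B$, (2.2) gives

$$F_k(x_n)\le F_n(x_n)\le\min\{F(b),\ F(y)+q(y)+8^{-n}\}.$$

Let $n\to\infty$, using the lower semicontinuity of $F_k$, and then let $k\to\infty$. We find that $F(x)\le F(b)$ and that $x$ minimizes $F+q$ on $B$. Hence, for $\|h\|\le r$,

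$$F(x+h)-F(x)\ge q(x)-q(x+h)=\langle\xi,h\rangle-2r^{-2}\|h\|^2,$$

where $\xi=2r^{-2}\sum_{n\ge0}2^{-n}(x_n-x)$. Thus $\xi\in\partial^\pi F(x)$. ∎

We also record a familiar consequence of compactness.

LEMMA 2.2. *Let $V\subset H$, let $I$ be a compact interval, and let $\varphi\colon V\times I\to(-\infty,\infty]$ be lower semicontinuous. Then $F(x)=\min_{t\in I}\varphi(x,t)$ is attained and is lower semicontinuous on $V$.*

PROOF. The minimum is attained since $I$ is compact. Suppose that $x_n\to x$ in $V$ and $F(x_n)=\varphi(x_n,t_n)\le\alpha$. A subsequence of $t_n$ tends to some $t\in I$, and then $F(x)\le\varphi(x,t)\le\alpha$. ∎

**3. Cone monotonicity and Lipschitz behavior.** By a *cone* we mean a set $K\subset H$ which is stable under multiplication by nonnegative scalars. It need not be closed or convex. Its *polar* is $K^*=\{\xi\in H:\langle\xi,v\rangle\le0\ \ \forall v\in K\}$.

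DEFINITION 3.1. A function $f\colon U\to(-\infty,\infty]$ is *$K$-nonincreasing* on $U$ if $f(b)\le f(a)$ whenever $a,b\in U$ and $b-a\in K$.

We come to the main theorem, which is [6, Theorem 3.2].

THEOREM 3.2. *Let $U\subset H$ be open and convex, let $K\subset H$ be a cone, and let $f\colon U\to(-\infty,\infty]$ be lower semicontinuous. Then $f$ is $K$-nonincreasing on $U$ if and only if*

$$\partial^\pi f(x)\subset K^*\quad\forall x\in U. \tag{3.1}$$

PROOF. If $f$ is $K$-nonincreasing, then $\underline Df(x;v)\le0$ for $x\in\operatorname{dom}(f)$ and $v\in K$, so (2.1) gives (3.1).

Conversely, assume (3.1). Let $a\in\operatorname{dom}(f)$ and $b=a+v\in U$, with $v\in K$, and let $\varepsilon>0$. It suffices to show that $f(b)\le f(a)+\varepsilon$. On the open set $V=U\cap(U+v)$, which contains $b$, define

$$F(x)=\min_{0\le t\le1}\{f(x-tv)+\varepsilon t\}.$$

The points $x-tv$ lie in $U$ by convexity, and $F$ is lower semicontinuous by Lemma 2.2. Taking $t=1$ gives $F(b)\le f(a)+\varepsilon$. We claim that

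$$\partial^\pi F(x)\ne\emptyset\ \Longrightarrow\ F(x)=f(x). \tag{3.2}$$

Let $\xi\in\partial^\pi F(x)$, and let $t$ attain the minimum at $x$. Using the same $t$ at $x+h$, we have for small $h$

$$f(x-tv+h)-f(x-tv)\ge F(x+h)-F(x).$$

Hence $\xi\in\partial^\pi f(x-tv)$, and so $\langle\xi,v\rangle\le0$. If $t>0$, then for small $s>0$ we may use $t-s$ at the point $x-sv$, which gives

$$F(x-sv)\le f(x-tv)+\varepsilon(t-s)=F(x)-\varepsilon s.$$

By (2.1), $\langle\xi,-v\rangle\le-\varepsilon$, a contradiction. Therefore $t=0$, which proves (3.2).

By Lemma 2.1 and (3.2), every neighborhood of $b$ contains a point $x$ with

$$f(x)=F(x)\le F(b)\le f(a)+\varepsilon.$$

Since $f$ is lower semicontinuous, $f(b)\le f(a)+\varepsilon$. ∎

The Dini and Lipschitz criteria are now deduced as in [6].

COROLLARY 3.3. *Under the hypotheses of Theorem 3.2, $f$ is $K$-nonincreasing on $U$ if and only if $\underline Df(x;v)\le0$ for all $x\in\operatorname{dom}(f)$ and $v\in K$.*

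PROOF. Necessity is clear. Conversely, the condition implies (3.1), by (2.1). ∎

COROLLARY 3.4. *Let $U\subset H$ be open and convex, let $f\colon U\to(-\infty,\infty]$ be lower semicontinuous with $\operatorname{dom}(f)\neq\emptyset$, and let $C\ge0$. Then $f$ is finite and Lipschitz of rank $C$ on $U$ if and only if $\|\xi\|\le C$ for all $x\in U$ and $\xi\in\partial^\pi f(x)$. In particular, $f$ is constant if and only if it has no nonzero proximal subgradient.*

PROOF. Necessity follows from (2.1) with $v=\xi$. For the converse, take $a\in\operatorname{dom}(f)$ and $b\in U\setminus\{a\}$, and put $u=(b-a)/\|b-a\|$. By (1.1), the proximal subgradients of $f-C\langle u,\cdot\rangle$ are the vectors $\xi-Cu$, where $\xi$ is a proximal subgradient of $f$. They satisfy $\langle\xi-Cu,u\rangle\le0$. Theorem 3.2, applied to the ray generated by $u$, yields $f(b)\le f(a)+C\|b-a\|$. Thus $f$ is finite on $U$, and the inequality holds for all $a,b\in U$. ∎

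REMARK 3.5. Every proof of Theorem 3.2 must establish the density of points of subdifferentiability, at least implicitly. Indeed, suppose $f$ had no proximal subgradient in an open ball about a point of $\operatorname{dom}(f)$. The theorem with $K=H$ would make $f$ constant on that ball, and $0$ would be a proximal subgradient after all. The proof above shows how little is needed beyond density, in the form of Lemma 2.1.

**4. Convexity and monotone subgradient maps.** The next result is due to Poliquin [14] in finite dimensions, and is [6, Theorem 4.1] in Hilbert space; see also [7].

THEOREM 4.1. *Let $U\subset H$ be open and convex, and let $f\colon U\to(-\infty,\infty]$ be lower semicontinuous. Then $f$ is convex if and only if, for all $x_1,x_2\in U$,*

$$\xi_1\in\partial^\pi f(x_1),\ \ \xi_2\in\partial^\pi f(x_2)\ \Longrightarrow\ \langle\xi_2-\xi_1,x_2-x_1\rangle\ge0. \tag{4.1}$$

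We follow the two-step scheme of Ivanov and Zlateva [9]. Its steps correspond to the two parts of the lemma below. Part (a) is a version of the optimality test of Jules and Lassonde [11] (see also [12]), and part (b) is a version of [9, Proposition 5]. The method of §3 proves both at once.

LEMMA 4.2. *Let $U$ and $f$ be as in Theorem 4.1, with $0\in U$, and let $y\in\operatorname{dom}(f)$.*

(a) *If $\langle\xi,x\rangle\ge0$ whenever $\xi\in\partial^\pi f(x)$, then $f(0)\le f(y)$.*

(b) *If $\langle\xi,x\rangle\ge f(x)$ whenever $\xi\in\partial^\pi f(x)$, then $f(0)\le0$.*

PROOF. Put $p=0$ in case (a) and $p=1$ in case (b), so that the hypothesis reads $\langle\xi,x\rangle\ge pf(x)$. Fix $R>1$ and $\varepsilon>0$. On the open set $V=R^{-1}U$ define

$$F(x)=\min_{1\le t\le R}\{t^{-p}f(tx)+\varepsilon(t-1)\}.$$

The points $tx$ lie in $U$ because $U$ is convex and contains $0$. By Lemma 2.2, $F$ is lower semicontinuous.

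Let $\xi\in\partial^\pi F(x)$, let $t$ attain the minimum at $x$, and put $w=t^{-p}f(tx)$. For small $h$,

$$t^{-p}\{f(tx+th)-f(tx)\}\ge F(x+h)-F(x).$$

Thus $t^{p-1}\xi\in\partial^\pi f(tx)$, and the hypothesis gives $\langle\xi,x\rangle\ge pw$. If $t>1$, then for small $s>0$ we may use $t/(1+s)$ at the point $(1+s)x$, which gives

$$F(x+sx)-F(x)\le\big((1+s)^p-1\big)w-\frac{\varepsilon ts}{1+s}.$$

By (2.1), $\langle\xi,x\rangle\le pw-\varepsilon t$, a contradiction. So $t=1$ and $F(x)=f(x)$.

Taking $t=R$ shows that $F(y/R)\le R^{-p}f(y)+\varepsilon(R-1)$. Lemma 2.1 at $y/R$ and the lower semicontinuity of $f$ now give

$$f(y/R)\le R^{-p}f(y)+\varepsilon(R-1).$$

Let $\varepsilon\downarrow0$ and then $R\to\infty$, and use lower semicontinuity at $0$. ∎

PROOF OF THEOREM 4.1. We show that convexity and (4.1) are each equivalent to

$$f(y)\ge f(x)+\langle\xi,y-x\rangle\quad\forall x,y\in U,\ \forall\xi\in\partial^\pi f(x). \tag{4.2}$$

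If $f$ is convex, then $\underline Df(x;y-x)\le f(y)-f(x)$, so (2.1) gives (4.2). Adding two instances of (4.2) gives (4.1).

Assume (4.1), and let $\xi\in\partial^\pi f(x)$. The function $z\mapsto f(x+z)-\langle\xi,z\rangle$ on $U-x$ satisfies the hypothesis of Lemma 4.2(a). It is therefore minimized at $z=0$, which is (4.2).

Finally, assume (4.2). Let $a,b\in\operatorname{dom}(f)$ and $0<\lambda<1$, and set

$$c=\lambda a+(1-\lambda)b,\qquad\gamma=\lambda f(a)+(1-\lambda)f(b).$$

Averaging (4.2) for $y=a$ and $y=b$ gives $\langle\xi,x-c\rangle\ge f(x)-\gamma$ whenever $\xi\in\partial^\pi f(x)$. Lemma 4.2(b), applied to $z\mapsto f(c+z)-\gamma$ on $U-c$, yields $f(c)\le\gamma$. Hence $f$ is convex. ∎

REFERENCES

1. D. Aussel, J.-N. Corvellec and M. Lassonde, *Nonsmooth constrained optimization and multidirectional mean value inequalities*, SIAM J. Optim. **9** (1999), 690–706.
2. J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.
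3. J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, New York, 2005.
4. F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc. **344** (1994), 307–324.
5. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Graduate Texts in Mathematics **178**, Springer, New York, 1998.
6. F. H. Clarke, R. J. Stern and P. R. Wolenski, *Subgradient criteria for monotonicity, the Lipschitz condition, and convexity*, Canad. J. Math. **45** (1993), 1167–1183.
7. R. Correa, A. Jofré and L. Thibault, *Characterization of lower semicontinuous convex functions*, Proc. Amer. Math. Soc. **116** (1992), 67–72.
8. M. Hamamdjiev, M. Ivanov and N. Zlateva, *A primal approach to the Clarke-Ledyaev inequality*, arXiv:2412.15640 (2024).
9. M. Ivanov and N. Zlateva, *Barrier functions in the subdifferential theory*, arXiv:1904.00174 (2019).
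10. F. Jules and M. Lassonde, *Dense subdifferentiability and trustworthiness for arbitrary subdifferentials*, Serdica Math. J. **36** (2010), 387–402.
11. ———, *Subdifferential test for optimality*, J. Global Optim. **59** (2014), 101–106.
12. M. Lassonde, *Characterization of the monotone polar of subdifferentials*, arXiv:1307.1826 (2013).
13. Y. Li and S. Shi, *A generalization of Ekeland's ε-variational principle and its Borwein–Preiss smooth variant*, J. Math. Anal. Appl. **246** (2000), 308–319.
14. R. A. Poliquin, *Subgradient monotonicity and convex functions*, Nonlinear Anal. **14** (1990), 305–317.
15. D. Zagrodny, *Approximate mean value theorem for upper subderivatives*, Nonlinear Anal. **12** (1988), 1413–1428.
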